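\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp Krylov iteration counts for the monolithic kernel-based multi-scale system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lot and Rieger parallelize the kernel-based multi-scale method by collecting its $L$ levels in one block triangular system, which the Jacobi iteration solves in $L$ steps. We determine how far Krylov subspace methods can reduce this number. To reach a small error $\varepsilon$, the number of steps is of order $\min\{L,\log(1/\varepsilon)\}$ in the Euclidean norm of the kernel coefficients, of order $\min\{L,\sqrt{L\log(1/\varepsilon)}\}$ in the level-wise native space norm, and of order $L$ in the Euclidean norm of the nodal values. The lower bounds hold for every compactly supported Sobolev kernel, every geometrically refined quasi-uniform hierarchy and each individual non-zero H\"older continuous target. The upper bounds need a Sobolev target and a monotonicity property of the scaled kernels. We verify this property for Wendland functions under mesh halving and for non-negative kernels under sufficiently strong refinement.
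\end{abstract}

\section{Introduction}
Suppose that a function $f$ on a bounded domain $\Omega\subset\R^d$ is known on point sets $X_1,\dots,X_L$ of increasing density. The kernel-based multi-scale method interpolates the current residual on one set after the other, using a compactly supported kernel that shrinks with the fill distance. The algorithm is due to Floater and Iske \cite{FI}, and its convergence on bounded domains to Wendland \cite{W10}.

Each level has to wait for its predecessor. To remove this dependence, Lot and Rieger \cite{LR} write the method as one system $(\id-M)\vec\beta=\mathbf f$ with a strictly block lower triangular matrix $M$. A product with $M$ can be formed on all levels at once, and the Jacobi iteration terminates after $L$ steps \cite[Theorem 11]{LR}. However, these $L$ steps are again sequential. We ask how many of them can be saved by the best linear combination of the Jacobi iterates, and hence by GMRES or any other Krylov method.

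The answer depends on the weights of the levels. We use a scale of norms $\|\cdot\|_\sigma$, $\sigma\in\R$, which contains three norms from the literature. The value $\sigma=-d/2$ gives the Euclidean norm of the kernel coefficients, used in \cite[Theorem 12]{LR}. The value $\sigma=d/2$ gives the Euclidean norm of $\vec\beta$, used in \cite[Theorem 19]{LR}. The value $\sigma=0$ gives the level-wise native space norm of \cite{AKMW}. For each fixed non-zero Sobolev target and small $\varepsilon$, the number of steps needed for an error $\varepsilon$ is
\begin{equation}\label{eq:main}
m_\sigma(\varepsilon,L)\asymp
\begin{cases}
\min\{L,\ \log(1/\varepsilon)\},&\sigma<0,\\
\min\{L,\ \sqrt{L\log(1/\varepsilon)}\},&\sigma=0,\\
L,&\sigma>0,
\end{cases}
\end{equation}
see Theorem \ref{thm:main}. The upper bounds in \eqref{eq:main} assume that the Fourier transforms of the scaled kernels increase with the level. This is the case in the experiments of \cite{LR}, see Lemma \ref{lem:monotone}.

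Our main result is the lower bound, Theorem \ref{thm:lower}, which does not need this assumption. It holds for every refinement factor and every ratio of support radius to fill distance, on nested and non-nested quasi-uniform sets. It also holds for each non-zero H\"older continuous target, even if the linear combination is chosen with knowledge of the solution. In particular, in the Euclidean norm of $\vec\beta$ the error stays above a constant for a fixed fraction of the $L$ steps. For $\sigma=0$, the matching upper bound is attained by an explicit polynomial that depends only on $L$ and the number of steps (Corollary \ref{cor:upper}). Its exponent is asymptotically optimal among bounds that are uniform in the hierarchy (Theorem \ref{thm:constant}).

We know of no published lower bound for this system, and of no published improvement on the count $L$. Avesani, Kempf, Multerer and Wendland \cite{AKMW} study the conditioning and compression of the same system for Mat\'ern kernels. Jacobi and GMRES polynomials are used for other triangular systems in \cite{CASD,DP}. Eigenvalues alone do not determine the convergence of such methods \cite{GPS}, and here all of them equal one.

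Two ideas come from other fields. First, the multi-scale operator satisfies an inclusion--exclusion formula, see \cite[Theorem 4]{LR} and \cite[Theorem 3.3]{GKW}. For events, that is, for commuting projections, the square-root threshold for truncating such formulas is due to Linial and Nisan \cite{LN}. Its dependence on the accuracy was found in \cite{KLS,BCWZ}. The scalar problem behind our upper bound is of this type. Second, the link between Krylov acceleration and resolvent growth is familiar from Nevanlinna's work on Volterra operators \cite{Nev}. Our operators do not commute and have no translation invariance, so the main work is to obtain resolvent estimates that are precise enough for a single right-hand side.

The lower bounds concern the solution of the linear system, that is, the contributions of the individual levels rather than only their sum. They do not cover additional preconditioners. The savings are asymptotic in $L$, and we do not claim a practical speed-up for the at most 14 levels used in \cite{LR}.

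Section \ref{sec:notation} contains the assumptions and the single-level estimates. In Section \ref{sec:matrix} we set up the system and prove the upper bounds. Section \ref{sec:lower} contains the lower bounds and the proof of \eqref{eq:main}. In Section \ref{sec:kernels} we verify the monotonicity assumption.

\section{Notation and basic setting}\label{sec:notation}
We write $|\cdot|$ for Euclidean norms and $\widehat\Phi(\xi)=\int\Phi(x)e^{-\mathrm i\xi\cdot x}\,dx$.

\begin{assumption}\label{ass:kernel}
The function $\Phi:\R^d\to\R$ is continuous, radial and supported in the closed unit ball. There are $\tau>d/2$ and $c_\Phi,C_\Phi>0$ with
\[
c_\Phi(1+|\xi|^2)^{-\tau}\le\widehat\Phi(\xi)\le C_\Phi(1+|\xi|^2)^{-\tau},\qquad\xi\in\R^d.
\]
\end{assumption}

\begin{assumption}\label{ass:points}
The domain $\Omega$ is bounded and Lipschitz. For $\ell\ge1$, the set $X_\ell=\{x_1^{(\ell)},\dots,x_{N(\ell)}^{(\ell)}\}\subset\overline\Omega$ has fill distance $h_\ell=\sup_{x\in\Omega}\operatorname{dist}(x,X_\ell)$ and separation distance $q_\ell=\frac12\min_{i\ne j}|x_i^{(\ell)}-x_j^{(\ell)}|$. With fixed $\mu\in(0,1)$, $c_h\in(0,1]$, $c_q\ge1$ and $\nu>0$,
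\[
c_h\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad q_\ell\le h_\ell\le c_qq_\ell,\qquad\delta_\ell:=\nu h_\ell,\qquad\Phi_\ell:=\delta_\ell^{-d}\Phi(\cdot/\delta_\ell).
\]
\end{assumption}

These two assumptions are in force throughout. Unlike \cite{LR}, we put no further restriction on $\mu$ or $\nu$. The next assumption is used only where it is named.

\begin{assumption}\label{ass:monotone}
For all $\ell\ge1$ we have $\widehat{\Phi_\ell}\le\widehat{\Phi_{\ell+1}}$ on $\R^d$.
\end{assumption}

The positive constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, may depend on $\Omega,\Phi,\mu,c_h,c_q,\nu,h_1$, on the target $f$ and on the index $\sigma$ introduced below. They never depend on $\ell$, $L$, the number of steps $m$ or the tolerance $\varepsilon$. Since $X_\ell$ is separated, for each $s>0$
\begin{equation}\label{eq:packing}
\sum_ie^{-s|x-x_i^{(\ell)}|/h_\ell}\le C(s),\qquad x\in\R^d.
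\end{equation}

Let $B_{k\ell}=(\Phi_\ell(x_i^{(k)}-x_j^{(\ell)}))_{i,j}$ and $A_\ell=B_{\ell\ell}$. The Lagrange functions and the interpolant of a vector $\vec v\in\R^{N(\ell)}$ are
\[
\chi_i^{(\ell)}=\sum_j(A_\ell^{-1})_{ij}\Phi_\ell(\cdot-x_j^{(\ell)}),\qquad\I_\ell\vec v=\sum_iv_i\chi_i^{(\ell)}.
\]
For a function $u$ we put $\I_\ell u=\I_\ell(u|_{X_\ell})$. This is an orthogonal projection on $H^\tau(\R^d)$ for the native space norm $\|u\|_{\Phi_\ell}^2=(2\pi)^{-d}\int|\widehat u|^2/\widehat{\Phi_\ell}$, and $\|\I_\ell\vec v\|_{\Phi_\ell}^2=\vec v^TA_\ell^{-1}\vec v$, see \cite{W05}. The multi-scale method computes
\[
s_\ell=\I_\ell(f-f_{\ell-1}),\qquad f_\ell=f_{\ell-1}+s_\ell,\qquad f_0=0.
\]

The following estimates are standard, cf.\ \cite[Theorem 2.3]{DW} and \cite[Lemmas 7 and 8]{LR}. We recall the argument to show that it works for every $\nu$.

\begin{lemma}\label{lem:level}
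Let $0<\eta<\min\{1,2\tau-d\}$. The eigenvalues of $A_\ell$ lie in $[ch_\ell^{-d},Ch_\ell^{-d}]$. Moreover, there is $\theta>0$ such that, with $k_i^{(\ell)}(x):=e^{-\theta|x-x_i^{(\ell)}|/h_\ell}$ and $\omega(s):=s^\eta e^{\theta s}$,
\begin{gather}
|(A_\ell^{-1})_{ij}|\le Ch_\ell^d\,k_i^{(\ell)}(x_j^{(\ell)}),\label{eq:inverse}\\
|\chi_i^{(\ell)}(x)|\le Ck_i^{(\ell)}(x),\qquad|\chi_i^{(\ell)}(y)-\chi_i^{(\ell)}(x)|\le C\omega(|y-x|/h_\ell)\,k_i^{(\ell)}(x)\label{eq:lagrange}
\end{gather}
for all $x,y\in\R^d$.
\end{lemma}
\begin{proof}
By \cite[Theorem 12.3]{W05}, the smallest eigenvalue is at least $cq_\ell^{-d}\inf_{|\xi|\le C/q_\ell}\widehat\Phi(\delta_\ell\xi)\ge ch_\ell^{-d}$. Each row of $A_\ell$ has $O(1)$ non-zero entries of size $O(h_\ell^{-d})$, which gives an upper bound $\lambda=Ch_\ell^{-d}$. The series $A_\ell^{-1}=\lambda^{-1}\sum_n(\id-A_\ell/\lambda)^n$ converges geometrically, uniformly in $\ell$. Its $n$-th term vanishes at $(i,j)$ if $|x_i^{(\ell)}-x_j^{(\ell)}|>n\delta_\ell$. This proves \eqref{eq:inverse}, and the first bound in \eqref{eq:lagrange} follows.

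Since $\int|\xi|^\eta\widehat\Phi<\infty$, the kernel is $\eta$-H\"older continuous. Only centres within distance $\delta_\ell$ of $x$ or $y$ contribute to $\chi_i^{(\ell)}(y)-\chi_i^{(\ell)}(x)$. This difference is therefore bounded by $C(|y-x|/h_\ell)^\eta(k_i^{(\ell)}(x)+k_i^{(\ell)}(y))$. Finally, $k_i^{(\ell)}(y)\le e^{\theta|y-x|/h_\ell}k_i^{(\ell)}(x)$.
\end{proof}

\section{Matrix formulation}\label{sec:matrix}
Let $N=\sum_{\ell\le L}N(\ell)$ and split $\vec v\in\R^N$ into blocks $\vec v_\ell\in\R^{N(\ell)}$. As in \cite{LR}, let $T_L$ be the block lower triangular matrix with blocks $B_{k\ell}$, $k\ge\ell$, and put
\[
D_L=\operatorname{diag}(A_1,\dots,A_L),\qquad T_L'=T_LD_L^{-1},\qquad M=\id-T_L',\qquad\mathbf f=(f|_{X_\ell})_{\ell\le L}.
\]
Then
\begin{equation}\label{eq:M}
(M\vec v)_k=-\sum_{\ell<k}(\I_\ell\vec v_\ell)|_{X_k},\qquad M^L=0.
\end{equation}
The solution of $T_L'\vec\beta=\mathbf f$ satisfies $s_\ell=\I_\ell\vec\beta_\ell$, and the kernel coefficients are $\vec\alpha=D_L^{-1}\vec\beta$.

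\begin{definition}
For $\sigma\in\R$, let $\langle\vec u,\vec v\rangle_\sigma=\sum_{\ell=1}^L\delta_\ell^{-2\sigma}\vec u_\ell^TA_\ell^{-1}\vec v_\ell$, with norm $\|\cdot\|_\sigma$. For $m\ge1$ we set
\[
\mathcal K_m=\operatorname{span}\{\mathbf f,M\mathbf f,\dots,M^{m-1}\mathbf f\},\qquad E_\sigma(m,L)=\min_{\vec v\in\mathcal K_m}\|\vec\beta-\vec v\|_\sigma.
\]
We denote by $m_\sigma(\varepsilon,L)$ the least $m\ge1$ with $E_\sigma(m,L)\le\varepsilon$.
\end{definition}

The space $\mathcal K_m$ is spanned by the first $m$ Jacobi iterates with starting vector zero. It is also the Krylov space of $T_L'$ and $\mathbf f$, and $\vec\beta\in\mathcal K_L$. By Lemma \ref{lem:level},
\[
\|\vec v\|_{-d/2}\asymp|D_L^{-1}\vec v|,\qquad\|\vec v\|_0^2=\sum_\ell\|\I_\ell\vec v_\ell\|_{\Phi_\ell}^2,\qquad\|\vec v\|_{d/2}\asymp|\vec v|.
\]
These are the three norms from the introduction.

\subsection{A Gauss--Seidel structure}
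Under Assumption \ref{ass:monotone}, the multi-scale method is one block Gauss--Seidel sweep for a positive semi-definite matrix. This has the following consequences.

\begin{lemma}\label{lem:accretive}
Let Assumption \ref{ass:monotone} hold and let $\sigma\le0$. Then
\[
2\langle T_L'\vec v,\vec v\rangle_\sigma\ge\|\vec v\|_\sigma^2\quad\text{for all }\vec v\in\R^N,\qquad\|T_L'\|_\sigma\le\sum_{j=0}^{L-1}\mu^{|\sigma|j}.
\]
If $f\in H^\tau(\Omega)$, then $\|\vec\beta\|_\sigma\le C\|f\|_{H^\tau(\Omega)}$.
\end{lemma}
\begin{proof}
The matrix $K=T_L+T_L^T-D_L$ has the entries $\Phi_{\min\{k,\ell\}}(x_i^{(k)}-x_j^{(\ell)})$. With $\Phi_0:=0$, Fourier inversion gives
\[
\vec a^TK\vec a=(2\pi)^{-d}\sum_{n=1}^L\int\big(\widehat{\Phi_n}-\widehat{\Phi_{n-1}}\big)(\xi)\Big|\sum_{\ell\ge n}\sum_ja_{\ell,j}e^{\mathrm i\xi\cdot x_j^{(\ell)}}\Big|^2d\xi\ge0.
\]
Let $\vec a=D_L^{-1}\vec v$, $\rho_n=\delta_n^{-2\sigma}$ for $n\le L$, and $\rho_{L+1}=0$. The $\rho_n$ are non-increasing, so
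\[
2\langle T_L'\vec v,\vec v\rangle_\sigma-\|\vec v\|_\sigma^2=\sum_{k,\ell}\rho_{\max\{k,\ell\}}\vec a_k^TK_{k\ell}\vec a_\ell=\sum_{n=1}^L(\rho_n-\rho_{n+1})\sum_{k,\ell\le n}\vec a_k^TK_{k\ell}\vec a_\ell\ge0.
\]
The Cauchy--Schwarz inequality for $K$ yields $(\vec a_k^TB_{k\ell}\vec a_\ell)^2\le(\vec a_k^TA_k\vec a_k)(\vec a_\ell^TA_\ell\vec a_\ell)$ for $k>\ell$. Hence the block $(k,\ell)$ of $T_L'$ has norm at most $(\rho_k/\rho_\ell)^{1/2}\le\mu^{|\sigma|(k-\ell)}$. Summing over the block diagonals gives the second claim.

Finally, extend $f$ to $H^\tau(\R^d)$. By orthogonality and Assumption \ref{ass:monotone},
\[
\|s_\ell\|_{\Phi_\ell}^2=\|f-f_{\ell-1}\|_{\Phi_\ell}^2-\|f-f_\ell\|_{\Phi_\ell}^2\le\|f-f_{\ell-1}\|_{\Phi_\ell}^2-\|f-f_\ell\|_{\Phi_{\ell+1}}^2.
\]
Thus $\|\vec\beta\|_0\le\|f\|_{\Phi_1}$, and $\|\vec\beta\|_\sigma\le\delta_1^{|\sigma|}\|\vec\beta\|_0$.
\end{proof}

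\subsection{Polynomial acceleration}
We identify a polynomial $P$ with the vector $(P(0),\dots,P(L-1))\in\R^L$ and put
\[
\gamma_k=\prod_{i=1}^k\frac{L-i}{L+i-1}=\exp\Big(-2\sum_{i=1}^k\operatorname{artanh}\frac{2i-1}{2L-1}\Big),\qquad0\le k<L.
\]
Then $\gamma_k\le e^{-k^2/L}$, and $\gamma_k=e^{-(1+o(1))k^2/L}$ as $k/L\to0$.

\begin{lemma}\label{lem:chebyshev}
Let $1\le k<L$. The distance of $(1,0,\dots,0)\in\R^L$ from the polynomials of degree less than $k$ is $\sqrt{\gamma_k}$. One such polynomial $P_k$ satisfies $P_k(0)=1$ and $\sum_{j=1}^{L-1}P_k(j)^2=\gamma_k/(1-\gamma_k)$.
\end{lemma}
\begin{proof}
The discrete Chebyshev polynomials $t_i$ are orthogonal in $\R^L$, with
\[
|t_i|^2=\frac{L(L^2-1)\cdots(L^2-i^2)}{2i+1},\qquad|t_i(0)|=(L-1)\cdots(L-i),
\]
see \cite[Section 2.8]{Sz}. Hence $t_i(0)^2/|t_i|^2=\gamma_i\frac{2i+1}{L+i}=\gamma_i-\gamma_{i+1}$. The orthogonal projection $P$ of $(1,0,\dots,0)$ onto the span of $t_0,\dots,t_{k-1}$ therefore has $|P|^2=P(0)=1-\gamma_k$. Both claims follow, with $P_k=P/(1-\gamma_k)$.
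\end{proof}

\begin{theorem}\label{thm:abstract}
Let $S$ be a linear map on a Euclidean space with $(\id-S)^L=0$ and $2\langle Sv,v\rangle\ge\|v\|^2$ for all $v$. For every integer $m\ge2\sqrt L$ there is a polynomial $p$ of degree less than $m$, depending only on $m$ and $L$, such that
\[
\|\id-p(S)S\|\le\exp\Big(-\frac{(m-\sqrt L)^2}{2L}\Big).
\]
\end{theorem}
\begin{proof}
If $m\ge L$, take $p(S)=\sum_{j<L}(\id-S)^j=S^{-1}$. Let $m<L$ and $Z=\id-S^{-1}$. Then $Z^L=0$. Moreover $\|Z\|\le1$, because
\[
\|ZSv\|^2=\|Sv\|^2-2\langle Sv,v\rangle+\|v\|^2\le\|Sv\|^2.
\]
For $i\ge1$ we have $S^i=(\id-Z)^{-i}=\sum_{j=0}^{L-1}\binom{j+i-1}{i-1}Z^j$.

Put $k=\lceil\sqrt L\rceil$ and $n=m+1-k$, so that $n\ge m-\sqrt L\ge\sqrt L$ and $k,n<L$. The product $P_kP_n$ has degree less than $m$. Hence there are coefficients $c_i$ with $P_k(j)P_n(j)=\sum_{i=1}^mc_i\binom{j+i-1}{i-1}$ for all $j$. For $p(x)=\sum_ic_ix^{i-1}$ we obtain
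\[
\id-p(S)S=-\sum_{j=1}^{L-1}P_k(j)P_n(j)Z^j.
\]
Since $\gamma_k,\gamma_n\le e^{-1}$, the Cauchy--Schwarz inequality and Lemma \ref{lem:chebyshev} give
\[
\|\id-p(S)S\|^2\le\frac{\gamma_k\gamma_n}{(1-\gamma_k)(1-\gamma_n)}\le\frac{e^{-1}}{(1-e^{-1})^2}\,\gamma_n\le e^{-n^2/L}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
Under Assumption \ref{ass:monotone},
\begin{align*}
E_0(m,L)&\le\exp\Big(-\frac{(m-\sqrt L)^2}{2L}\Big)\|\vec\beta\|_0&&\text{for }m\ge2\sqrt L,\\
E_\sigma(m,L)&\le\Big(1-\tfrac14(1-\mu^{|\sigma|})^2\Big)^{m/2}\|\vec\beta\|_\sigma&&\text{for }\sigma<0,\ m\ge1.
\end{align*}
\end{corollary}
\begin{proof}
By Lemma \ref{lem:accretive}, Theorem \ref{thm:abstract} applies to $S=T_L'$. The vector $p(T_L')\mathbf f\in\mathcal K_m$ has the error $(\id-p(T_L')T_L')\vec\beta$, which proves the first bound. The second is the classical estimate for Richardson's iteration. With $s=(1-\mu^{|\sigma|})^2/2$, Lemma \ref{lem:accretive} gives $\|\id-sT_L'\|_\sigma^2\le1-s+s/2$, and $\vec\beta-(\id-sT_L')^m\vec\beta\in\mathcal K_m$.
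\end{proof}

The first bound does not use quasi-uniformity. It comes from an operator norm, so the same factor bounds the relative residual of GMRES in the inner product $\langle\cdot,\cdot\rangle_0$. For $\sqrt L\ll m\ll L$ its exponent is $-(1+o(1))m^2/(2L)$. No bound that is uniform in the hierarchy has a better constant, as the next result shows.

\begin{theorem}\label{thm:constant}
Fix $\Omega$, $\Phi$, integers $1\le m<L$ and $0\ne f\in C_c^\infty(\Omega)$. Along any sequence of hierarchies that satisfy Assumption \ref{ass:monotone} and have $\nu\to\infty$ and $\delta_1\to0$, we have $E_0(m,L)/\|\vec\beta\|_0\to\sqrt{\gamma_m}$.
\end{theorem}
\begin{proof}
In this proof $C$ does not depend on the hierarchy. Let $z_\ell=f-\I_\ell f$ and define $u_\ell$ by $\widehat{u_\ell}=\widehat f/\widehat{\Phi_\ell}$. By dominated convergence, $u_\ell\to f/\widehat\Phi(0)$ in $L_2(\R^d)$ and $\|f\|_{\Phi_\ell}^2\to\kappa:=\|f\|_{L_2}^2/\widehat\Phi(0)$. Hence $\|z_\ell\|_{L_2(\R^d)}\le C\|z_\ell\|_{\Phi_\ell}\le C$. The sampling inequality for functions vanishing on $X_\ell$ (\cite{NWW}, see also \cite[Theorem 2.4]{GKW}) gives
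\[
\|z_\ell\|_{L_2(\Omega)}\le Ch_\ell^\tau\|z_\ell\|_{H^\tau(\Omega)}\le C\nu^{-\tau}\|z_\ell\|_{\Phi_\ell}\to0.
\]
Since $f$ is supported in $\Omega$, we get $\|z_\ell\|_{\Phi_\ell}^2=\langle z_\ell,f\rangle_{\Phi_\ell}=\int z_\ell u_\ell\to0$.

Let $J\vec y=(y_\ell f|_{X_\ell})_\ell$ for $\vec y\in\R^L$, and let $\Sigma\in\R^{L\times L}$ be the lower triangular matrix of ones. Then $\|J\vec y\|_0^2\to\kappa|\vec y|^2$. The $k$-th block of $(J\Sigma-T_L'J)\vec y$ is $\sum_{\ell<k}y_\ell z_\ell|_{X_k}$, and $\|\I_kz_\ell\|_{\Phi_k}\le\|z_\ell\|_{\Phi_\ell}\to0$. As $\|T_L'\|_0\le L$, it follows that $\|p(T_L')J\vec y-Jp(\Sigma)\vec y\|_0\to0$ for every polynomial $p$. This includes $p(x)=\sum_{j<L}(1-x)^j$, which inverts both matrices.

Take $\vec y=(1,0,\dots,0)$, so that $\mathbf f=J\Sigma\vec y$. The Gram matrix of $\vec\beta,\mathbf f,\dots,(T_L')^{m-1}\mathbf f$ tends to $\kappa$ times that of $\vec y,\Sigma\vec y,\dots,\Sigma^m\vec y$. The last $m$ vectors form a basis of the polynomials of degree less than $m$, so Lemma \ref{lem:chebyshev} gives the claim.
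\end{proof}

\section{Lower bounds}\label{sec:lower}
We now fix the hierarchy and let $L$ grow. Let $f\ne0$ be H\"older continuous on $\overline\Omega$. We choose $\eta$ in Lemma \ref{lem:level} so small that $f$ is $\eta$-H\"older continuous, and we fix a closed cube $Q_0\subset\Omega$ on which $f$ has no zero.

We will evaluate the resolvent of $M$ at a single point of $Q_0$. To first order, each $\I_\ell$ acts there as multiplication by
\[
g_\ell:=\I_\ell1=\sum_i\chi_i^{(\ell)}.
\]
Our assumptions do not include pointwise positivity of $g_\ell$, so we first establish an averaged substitute.

\subsection{The interpolants of the constant function}
\begin{lemma}\label{lem:good}
There are $c_0>0$ and a measurable set $\Omega_0\subset Q_0$ with $\vol(\Omega_0)\ge\vol(Q_0)/2$ such that
\[
G_n(x):=\sum_{\ell=1}^ng_\ell(x)\ge c_0n-C\qquad\text{for all }x\in\Omega_0,\ n\ge1.
\]
\end{lemma}
\begin{proof}
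By \eqref{eq:packing} and \eqref{eq:lagrange},
\begin{equation}\label{eq:g}
|g_\ell(x)|\le C,\qquad|g_\ell(y)-g_\ell(x)|\le C\omega(|y-x|/h_\ell).
\end{equation}

We first bound local means of $g_\ell$ from below, omitting the level index from $h$, $A$ and the nodes. Let $Q\subset\Omega$ be a cube of side $a\ge3h$, and let $\vec v$ be the indicator vector of the nodes in $Q$. The coefficients $A^{-1}\vec1$ of $g_\ell$ are $O(h^d)$ by \eqref{eq:inverse}. The integrals $\int_Q\Phi_\ell(x-x_i)\,dx$ are bounded. They equal $\widehat\Phi(0)v_i$ except for the $O((a/h)^{d-1})$ nodes within distance $\delta_\ell$ of $\partial Q$. Therefore
\[
\int_Qg_\ell=\widehat\Phi(0)\big(\vec v^TA^{-1}\vec v+\vec v^TA^{-1}(\vec1-\vec v)\big)+O(ha^{d-1}).
\]
Every subcube of side $3h$ has a node in its interior, so $\vec v^TA^{-1}\vec v\ge ch^d|\vec v|^2\ge ca^d$. By \eqref{eq:packing} and \eqref{eq:inverse},
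\[
|\vec v^TA^{-1}(\vec1-\vec v)|\le Ch^d\sum_{x_i\in Q}e^{-\theta\operatorname{dist}(x_i,\partial Q)/(2h)}\le Cha^{d-1}.
\]
Hence there are $c_0>0$ and $R_0\ge3$ such that $g_\ell$ has mean at least $2c_0$ on every cube in $\Omega$ of side at least $R_0h_\ell$.

It remains to prove a law of large numbers. Let $\ell_0$ be the first level for which $R_0h_\ell$ does not exceed the side of $Q_0$. For $\ell\ge\ell_0$, partition $Q_0$ into dyadic subcubes with side in $[R_0h_\ell,2R_0h_\ell)$. These partitions are nested. Let $\bar g_\ell\ge2c_0$ be the piecewise mean of $g_\ell$, and put $z_\ell=g_\ell-\bar g_\ell$.

Let $\ell_0\le j\le\ell$. On each cube of level $\ell$, the function $z_\ell$ is bounded and has mean zero, while $z_j$ varies by at most $C\mu^{\eta(\ell-j)}$ according to \eqref{eq:g}. Thus $|\int_{Q_0}z_jz_\ell|\le C\mu^{\eta(\ell-j)}$, and $Z_n=\sum_{\ell=\ell_0}^nz_\ell$ satisfies $\int_{Q_0}Z_n^2\le Cn$. By Chebyshev's inequality, the set where $|Z_{k^2}|>c_0k^2/2$ has measure at most $C/k^2$.

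Remove these sets from $Q_0$ for all $k\ge k_0$, with $k_0$ so large that at least half the measure remains, and call the rest $\Omega_0$. The $z_\ell$ are uniformly bounded, so $|Z_n|\le c_0n/2+C\sqrt n$ on $\Omega_0$ for all $n$. Consequently $G_n\ge\frac32c_0n-C\sqrt n\ge c_0n-C$ on $\Omega_0$.
\end{proof}

\subsection{The resolvent at one point}
Let $x_0\in\Omega_0$ and $\vec e\in\R^N$. For complex vectors $\vec v$ put $\Lambda(\vec v)=\sum_\ell(\I_\ell\vec v_\ell)(x_0)$. We consider the rational functions
\[
F(w)=f(x_0)-\Lambda\big((w-M)^{-1}\mathbf f\big),\qquad H(w)=\frac{(w-1)\,\Lambda\big((w-M)^{-1}\vec e\big)}{F(w)}.
\]
The size of $\vec e_\ell$ near a point $x$ is measured by $\zeta_\ell(x)=\sum_i|e_{\ell,i}|\,k_i^{(\ell)}(x)$.

\begin{lemma}\label{lem:resolvent}
There is $R\ge2$ such that the following holds uniformly in $L$, $x_0\in\Omega_0$ and $\vec e$. If $|w|\ge R$, then
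\begin{equation}\label{eq:outer}
0<|F(w)|\le Ce^{CL/|w|},\qquad|H(w)|\le C\sum_{\ell=1}^Le^{C\ell/|w|}\zeta_\ell(x_0).
\end{equation}
If $\Re w\le-R$, then $y:=-\Re(1/w)\ge R/|w|^2$ and
\begin{equation}\label{eq:left}
|F(w)|\ge ce^{cLy},\qquad|H(w)|\le C\sum_{\ell=1}^Le^{-c\ell y}\zeta_\ell(x_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=1/w$. Define finitely supported complex measures $\lambda_L,\dots,\lambda_0$ on $\overline\Omega$ by
\[
\lambda_L(u)=u(x_0),\qquad\lambda_{\ell-1}(u)=\lambda_\ell(u-t\I_\ell u)=\lambda_\ell(u)-t\sum_i\lambda_\ell(\chi_i^{(\ell)})\,u(x_i^{(\ell)}).
\]
If $\vec u=(w-M)^{-1}\vec v$ and $U_\ell=\sum_{j\le\ell}\I_j\vec u_j$, then \eqref{eq:M} gives $U_\ell=(\id-t\I_\ell)U_{\ell-1}+t\I_\ell\vec v_\ell$. Applying $\lambda_\ell$ and summing over $\ell$, we find $\Lambda(\vec u)=t\sum_\ell\lambda_\ell(\I_\ell\vec v_\ell)$. Hence
\begin{equation}\label{eq:FH}
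F(w)=\lambda_0(f),\qquad F(w)H(w)=(1-t)\sum_{\ell=1}^L\lambda_\ell(\I_\ell\vec e_\ell).
\end{equation}

We follow the mass and a moment of these measures. With $h_0:=h_1/\mu$, let
\[
a_\ell=\lambda_\ell(1),\qquad b_\ell=\int\omega(|x-x_0|/h_\ell)\,d|\lambda_\ell|(x),
\]
so that $a_L=1$ and $b_L=0$. By \eqref{eq:lagrange},
\begin{equation}\label{eq:weights}
|\lambda_\ell(\chi_i^{(\ell)})-a_\ell\chi_i^{(\ell)}(x_0)|\le Cb_\ell k_i^{(\ell)}(x_0),\qquad|\lambda_\ell(\chi_i^{(\ell)})|\le C(|a_\ell|+b_\ell)k_i^{(\ell)}(x_0).
\end{equation}
We have $1/h_{\ell-1}\le\mu/h_\ell$ and $\omega(\mu s)\le\mu^\eta\omega(s)$. Because $\mu<1$, the sum $\sum_ik_i^{(\ell)}(x_0)\,\omega(\mu|x_i^{(\ell)}-x_0|/h_\ell)$ is bounded by \eqref{eq:packing}. So there is $C_1$ with
\begin{align*}
|a_{\ell-1}-(1-tg_\ell(x_0))a_\ell|&\le C_1|t|b_\ell,\\
b_{\ell-1}&\le\mu^\eta b_\ell+C_1|t|(|a_\ell|+b_\ell).
\end{align*}

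Let $\kappa=4C_1/(1-\mu^\eta)$. We claim that $b_\ell\le\kappa|t||a_\ell|$ for all $\ell$, provided $|t|\le1/R$ and $R\ge\kappa$ is large enough. This is true for $\ell=L$. If it is true for $\ell$, then $b_\ell\le|a_\ell|$, and the two inequalities give
\[
|a_{\ell-1}|\ge(1-C|t|)|a_\ell|,\qquad b_{\ell-1}\le(\mu^\eta\kappa+2C_1)|t||a_\ell|=\frac{1+\mu^\eta}{2}\kappa|t||a_\ell|.
\]
The claim follows for $\ell-1$ once $1-C/R\ge(1+\mu^\eta)/2$.

Thus no $a_\ell$ vanishes, and $a_{\ell-1}/a_\ell=1-tg_\ell(x_0)+O(|t|^2)$. Since $g_\ell(x_0)$ is real,
\begin{equation}\label{eq:mass}
\log|a_\ell/a_0|=G_\ell(x_0)\Re t+O(\ell|t|^2).
\end{equation}
H\"older continuity gives $|\lambda_0(f)-a_0f(x_0)|\le Cb_0\le C|t||a_0|$, and $|f|\ge c$ on $Q_0$. For large $R$, we therefore obtain from \eqref{eq:FH} and \eqref{eq:weights}
\[
|F(w)|\asymp|a_0|=|a_L/a_0|^{-1},\qquad|H(w)|\le C\sum_\ell|a_\ell/a_0|\,\zeta_\ell(x_0).
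\]
The right-hand side of \eqref{eq:mass} is $O(\ell|t|)$, which proves \eqref{eq:outer}. If $\Re w\le-R$, then $R|t|^2\le y\le1$. By Lemma \ref{lem:good}, the right-hand side of \eqref{eq:mass} is then at most $C-c_0\ell y+C\ell y/R$. For large $R$ this proves \eqref{eq:left}.
\end{proof}

The next identity connects $F$ and $H$ with the Krylov error.

\begin{lemma}\label{lem:identity}
Let $\vec e=\vec\beta-\vec v$ with $\vec v\in\mathcal K_m$. There are polynomials $r$ and $\Pi$ of degree at most $m$ such that $r(1)=1$ and
\begin{equation}\label{eq:identity}
r(w)-H(w)=\Pi(w)/F(w),\qquad|w|\ge R.
\end{equation}
\end{lemma}
\begin{proof}
Write $\vec v=p(M)\mathbf f$ with $\deg p<m$ and put $r(w)=1-(1-w)p(w)$. Then $(\id-M)\vec e=r(M)\mathbf f$. Multiplication by $(w-M)^{-1}$ gives
\[
\vec e-(w-1)(w-M)^{-1}\vec e=r(w)(w-M)^{-1}\mathbf f-\vec q(w),
\]
where $\vec q(w)=(w-M)^{-1}(r(w)-r(M))\mathbf f$ is a polynomial in $w$ of degree less than $m$. Applying $\Lambda$ yields \eqref{eq:identity} with $\Pi(w)=r(w)f(x_0)-\Lambda(\vec e)-\Lambda(\vec q(w))$.
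\end{proof}

\subsection{The error after $m$ steps}
Where $F$ is exponentially large, \eqref{eq:identity} forces $r$ to be close to $H$, and $H$ is small if the error is small. The normalization $r(1)=1$ limits how small $r$ can be.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold, let $f\ne0$ be H\"older continuous on $\overline\Omega$, and let $\sigma\in\R$. There are $c_*,c,C>0$ such that for all integers $m,L$ with $1\le m\le c_*L$,
\[
E_\sigma(m,L)\ge
\begin{cases}
c\,e^{-Cm},&\sigma<0,\\
c\,e^{-Cm^2/L},&\sigma=0,\\
c,&\sigma>0.
\end{cases}
\]
\end{theorem}
\begin{proof}
Since $L\ge1/c_*$, we may assume that $L$ exceeds any given constant. Let $E=E_\sigma(m,L)=\|\vec e\|_\sigma$, where $\vec e$ is the error of a minimizer. By the Cauchy--Schwarz inequality, \eqref{eq:packing} and Lemma \ref{lem:level},
\[
\int_{\R^d}\zeta_\ell^2\le C\sum_ie_{\ell,i}^2\int_{\R^d}k_i^{(\ell)}\le Ch_\ell^d|\vec e_\ell|^2\le C\vec e_\ell^TA_\ell^{-1}\vec e_\ell.
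\]
Averaging over $\Omega_0$, we find $x_0\in\Omega_0$ with
\begin{equation}\label{eq:point}
\sum_{\ell=1}^L\delta_\ell^{-2\sigma}\zeta_\ell(x_0)^2\le CE^2.
\end{equation}
We use Lemmas \ref{lem:resolvent} and \ref{lem:identity} at this point.

\smallskip
\emph{The case $\sigma=0$.} Let $\vartheta\in(0,1/4]$ be a constant, fixed below. Assume first that $\sqrt L\le m\le\vartheta L/R$. Put
\[
W=L/m,\qquad\varrho=\vartheta W\ge R,\qquad\Delta=\{w:|w+R+\varrho|\le\varrho\}.
\]
The disc $\Delta$ lies in $\{\Re w\le-R\}$ and in $\{|w|<W\}$. It also lies in the disc $|w+R+\varrho|\le R+\varrho$, so $-\Re(1/w)\ge1/(2R+2\varrho)\ge1/(4\varrho)$ on $\Delta$. From \eqref{eq:left}, \eqref{eq:point} and the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:disc}
|F(w)|\ge ce^{cm/\vartheta},\qquad|H(w)|\le CEy^{-1/2}\le CE|w|\qquad\text{on }\Delta.
\end{equation}
Until $\vartheta$ is fixed, the constants do not depend on it.

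The point $-2R$ lies in $\Delta$ at distance $R$ from $\partial\Delta$. Hence $|w+2R|\ge\max\{1,|w|/3\}$ on $\partial\Delta$. Let
\[
\Theta=\max_{w\in\partial\Delta}\frac{|r(w)|}{|w+2R|}.
\]
The function $r(w)(w+2R)^{-1}(w+R+\varrho)^{-m}$ is holomorphic outside $\Delta$ and vanishes at infinity. By the maximum principle,
\begin{equation}\label{eq:growth}
|r(w)|\le\Theta\,|w+2R|\Big(\frac{|w+R+\varrho|}{\varrho}\Big)^m,\qquad w\notin\Delta.
\end{equation}
On the circle $|w|=W$ this gives $|r|\le2L\Theta(2/\vartheta)^m$. On the same circle, \eqref{eq:outer} gives $|F|\le Ce^{Cm}$ and $|H|\le C\sqrt L\,e^{Cm}E$. The polynomial $\Pi=F(r-H)$ therefore satisfies
\[
|\Pi|\le CL(\Theta+E)(C/\vartheta)^m
\]
on this circle, and hence on $\Delta$. Inserting this and \eqref{eq:disc} into \eqref{eq:identity} on $\partial\Delta$, we obtain
\[
\Theta\le CE+CL(\Theta+E)\big(C\vartheta^{-1}e^{-c/\vartheta}\big)^m.
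\]
Now fix $\vartheta$ so that $C\vartheta^{-1}e^{-c/\vartheta}\le e^{-1}$. Since $m\ge\sqrt L$ and $L$ is large, $CLe^{-m}\le1/2$, and so $\Theta\le CE$. Evaluating \eqref{eq:growth} at $w=1$ gives
\[
1=r(1)\le CE\Big(1+\frac{1+R}{\varrho}\Big)^m\le CE\exp\Big(\frac{1+R}{\vartheta}\cdot\frac{m^2}{L}\Big),
\]
which is the claim. If $m<\sqrt L$, then $E_0(m,L)\ge E_0(\lceil\sqrt L\rceil,L)\ge c$ by what we have just shown.

\smallskip
\emph{The case $\sigma>0$.} By \eqref{eq:point}, $\zeta_\ell(x_0)\le C\mu^{\sigma\ell}E$. Lemma \ref{lem:resolvent} stays true with the same constants when $R$ is enlarged. We may thus assume $e^{C/R}\le\mu^{-\sigma/2}$ in \eqref{eq:outer}, which gives $|H(w)|\le CE$ for all $|w|\ge R$.

Let $\Theta=\max_{|w|=2R}|r(w)|$. Then $\Theta\ge r(1)=1$, and $|r(w)|\le\Theta\max\{1,|w|/(2R)\}^m$ for all $w$. Take $c_*\le1/(3R)$, so that $W=L/m\ge3R$. Then $|r-H|\le C(\Theta+E)W^m$ for $R\le|w|\le W$. As before, \eqref{eq:outer} and the maximum principle give $|\Pi|\le C(\Theta+E)(CW)^m$ for $|w|\le W$. On the disc $\Delta_0=\{|w+2R|\le R/2\}$ we have $|F|\ge ce^{cL}$ by \eqref{eq:left}. With $Y=C(\Theta+E)(CW)^m$, the holomorphic function $r-H$ therefore satisfies
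\[
|r-H|\le Y\quad\text{for }R\le|w|\le3R,\qquad|r-H|\le Ye^{-cL}\quad\text{on }\Delta_0.
\]

In the domain $\{R<|w|<3R\}\setminus\Delta_0$, the harmonic measure of $\partial\Delta_0$ has a positive lower bound at the points with $|w|=2R$. The two-constants theorem \cite[Theorem 4.3.7]{Ra} gives $|r-H|\le Ye^{-cL}$ on the whole circle $|w|=2R$, with a smaller $c$. Hence
\[
\Theta\le CE+C(\Theta+E)(CL/m)^me^{-cL}.
\]
We have $(CL/m)^m=e^{Ls\log(C/s)}$ with $s=m/L\le c_*$. For small $c_*$, and hence large $L$, the factor of $\Theta+E$ is at most $1/2$. Then $1\le\Theta\le CE$.

\smallskip
\emph{The case $\sigma<0$.} Take $c_*$ from the case $\sigma=0$ and let $L'=\lceil m/c_*\rceil\le L$. The matrix $M$ is block lower triangular. Restriction to the first $L'$ blocks therefore maps $\vec\beta$ and $\mathcal K_m$ to the solution and the Krylov space of the system with $L'$ levels. Since $m\le c_*L'$,
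\[
E_\sigma(m,L)\ge\delta_{L'}^{|\sigma|}E_0(m,L')\ge c\,(c_h\mu)^{|\sigma|L'}e^{-Cm^2/L'}\ge c\,e^{-Cm}.\qedhere
\]
\end{proof}

\subsection{The number of iterations}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:kernel}, \ref{ass:points} and \ref{ass:monotone} hold, let $0\ne f\in H^\tau(\Omega)$ and let $\sigma\in\R$. There is $\varepsilon_0\in(0,1)$ such that \eqref{eq:main} holds for all $L\ge1$ and $0<\varepsilon\le\varepsilon_0$. The lower bounds in \eqref{eq:main} hold without Assumption \ref{ass:monotone}.
\end{theorem}
\begin{proof}
The upper bounds follow from $\vec\beta\in\mathcal K_L$, Corollary \ref{cor:upper} and the bound on $\|\vec\beta\|_\sigma$ in Lemma \ref{lem:accretive}.

By Sobolev embedding, $f$ is H\"older continuous. Let $c<1$, $C$ and $c_*$ be as in Theorem \ref{thm:lower}, let $\varepsilon_0\le c^2$, and put $m=m_\sigma(\varepsilon,L)$. If $m>c_*L$, the lower bounds hold. If $m\le c_*L$, then Theorem \ref{thm:lower} excludes $\sigma>0$. It gives $Cm^2/L\ge\frac12\log(1/\varepsilon)$ for $\sigma=0$, and $Cm\ge\frac12\log(1/\varepsilon)$ for $\sigma<0$.
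\end{proof}

In particular, a tolerance $\varepsilon=h_L^s$ with any fixed $s>0$ requires order $L$ steps in each of the norms. For a fixed small tolerance, the three regimes require order $1$, $\sqrt L$ and $L$ steps.

\section{The monotonicity assumption}\label{sec:kernels}
Write $\widehat\Phi(\xi)=\psi(|\xi|)$. Assumption \ref{ass:monotone} says that $\psi(\delta_\ell s)\le\psi(\delta_{\ell+1}s)$ for $s\ge0$. It holds for every hierarchy if $\psi$ is non-increasing, but less is needed.

\begin{lemma}\label{lem:monotone}
Assumption \ref{ass:monotone} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Phi\ge0$ and $\mu\le\mu_0$, where $\mu_0>0$ depends only on $\Phi$.
\item[(b)] $\Phi=\phi_{d,k}(|\cdot|)$ is a Wendland function for dimension $d$, and $h_{\ell+1}=h_\ell/2$ for all $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\Phi\ge0$, we have $\psi'(0)=0>\psi''(0)$ and $\psi(s)<\psi(0)$ for $s>0$. Also $\psi(s)\to0$ as $s\to\infty$. Hence there is $s_0>0$ such that $\psi$ decreases on $[0,s_0]$ and $\psi\le\psi(s_0)$ on $[s_0,\infty)$. Let $s'\ge s/\mu$. If $s\le s_0$, then $\psi(s')\le\psi(s)$. If $s>s_0$, Assumption \ref{ass:kernel} gives
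\[
\psi(s')/\psi(s)\le(C_\Phi/c_\Phi)\,\mu^{2\tau}(1+s_0^{-2})^\tau,
\]
which is at most one for small $\mu$.

(b) We use the convolution representation behind Wendland's decay estimates \cite[Chapter 9 and Section 10.5]{W05}. Let $D=d+2k$ and $n=\lfloor D/2\rfloor$. Up to a positive factor, $\psi$ is the $D$-dimensional radial Fourier transform of $(1-s)_+^{n+1}$, that is,
\[
\psi(s)=c\,s^{-D-n-1}u(s),\qquad u(s)=\int_0^s(s-x)^{n+1}x^{D/2}J_{D/2-1}(x)\,dx.
\]
We must show $u(2s)\le2^{D+n+1}u(s)$.

The Laplace transform of $u$ is $c\,z^{-n-1}(1+z^2)^{-(D+1)/2}$. So $u$ is a positive multiple of a convolution of $n+1$ functions on $[0,\infty)$. For odd $D$, all of them equal $1-\cos s$. For even $D$, one of them is replaced by $V(s)=\int_0^sJ_0$. We have $0\le1-\cos2s\le4(1-\cos s)$, and we show below that
\begin{equation}\label{eq:V}
0\le V(2s)\le2V(s),\qquad s\ge0.
\end{equation}
Rescaling the $n$ convolution integrals contributes a factor $2^n$. The total factor is $2^n4^{n+1}$ for odd $D$ and $2^{n+1}4^n$ for even $D$. Both equal $2^{D+n+1}$.

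To prove \eqref{eq:V}, integrate the Poisson and Mehler--Sonine formulas for $J_0$ \cite{Wa}. This gives
\[
V(s)=\frac2\pi\int_0^1\frac{\sin sx}{x\sqrt{1-x^2}}\,dx=1-\frac2\pi\Re\int_1^\infty\frac{e^{\mathrm isx}}{x\sqrt{x^2-1}}\,dx.
\]
For $s\le\pi$, the first formula shows $V(s)\ge0$ and $V(2s)\le2V(s)$. In the second formula, turn the path to $x=1+\mathrm iy$, $y>0$, where $|x\sqrt{x^2-1}|\ge\sqrt{2y}$. This yields $|V(s)-1|\le\sqrt{2/(\pi s)}$. The first two zeros of $J_0$ are $2.40\ldots$ and $5.52007\ldots$, so $V$ decreases on $[\pi,5.52]$. For $s\ge\pi$ we conclude
\[
V(s)\ge1-\sqrt{2/(5.52\,\pi)}>0.66,\qquad V(2s)\le1+1/\pi<1.32.\qedhere
\]
\end{proof}

The experiments in \cite{LR} use dyadic grids on $[0,1]^2$, $\nu=4$, Franke's function, and the kernel $(1-s)_+^4(4s+1)$, which is $\phi_{2,1}$. By Lemma \ref{lem:monotone}(b), all three cases of \eqref{eq:main} hold in that setting.

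\end{document}
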